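\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\EE}{\operatorname{\bf E}}
\newcommand{\PP}{\operatorname{\bf P}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{A finite exact algorithm for the two-player\\ Ten Thousand game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crocce and Mordecki solved the solitaire Ten Thousand dice game by a finite exact algorithm, and asked whether the competitive game admits a similar one. We give such an algorithm for two players. For fixed dice and scoring rules and target $N$, it finds the value and an optimal action at each of the $\Theta(N^3)$ states with $O(N^3\log N)$ arithmetic operations and comparisons. The proof rests on a lower bound for the advantage of having the move. When the only choice is to stop or to roll, as in the Pig game, $O(N^2\log N)$ operations give the values at the beginning of every turn and a description of a complete optimal strategy. The previous bound for Pig was $O(N^3\log N)$.
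\end{abstract}

\section{Introduction}

Many dice games ask a player to weigh the points already in hand against the risk of one more roll. In Ten Thousand, a turn starts with a roll of five dice. After a scoring roll the player may bank the points of the turn, or set some scoring dice aside and roll again. A roll without score cancels the points of the turn. The first player whose banked points reach the target wins.

Crocce and Mordecki \cite{CM16} maximize the expected score of a single turn. Their main theorem gives a pure stationary optimal strategy, a critical threshold above which the player stops, and a finite exact backward algorithm. They leave open whether an algorithm of this kind exists for the competitive game. In this paper we obtain all three conclusions for two players. The number of operations exceeds the number of states only by a logarithmic factor.

Most earlier work deals with the simpler Pig game. Roters \cite{Roters} and Haigh and Roters \cite{HR} study solitaire versions, and Neller and Presser \cite{NP} treat the two-player game by value iteration. Fang, Glenn and Kruskal \cite{FGK} give approximation algorithms for games of this family, and Busche and Neller \cite{BN} solve numerically the two-player Farkle game, a variant of Ten Thousand. The result closest to ours is Theorem 3.1 of Crocce and Mordecki \cite{CM18}: the two-player Pig game with a general die and target $N$ can be solved exactly in $O(N^3\log N)$ steps. They split the game into systems of two equations, as we do, and list the linear pieces of the functions in each system. This works because, in Pig, each decision adds at most one piece. That count is not available when the player also chooses which dice to keep. We reach their bound for games with this choice, and we lower it by a factor $N$ for games without it, when the output is the values at the beginning of the turns and an optimal strategy.

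Our game is a transient competitive Markov decision process \cite{FV}, so general methods apply to it, at a higher cost. Each of the small systems has a feedback vertex set of size one, a case that Auger, Coucheney and Strozecki \cite{ACS} solve in polynomial time by bisection. A direct use of the parametric search of Megiddo \cite{Megiddo} takes $O(N^2)$ operations per system and $O(N^4)$ in total. We borrow from the analysis of discounted problems by Ye \cite{Ye} and by Hansen, Miltersen and Zwick \cite{HMZ} the idea that a decision is settled once its margin exceeds the current error. Here there is no discount, and a turn can fail with probability exponentially close to one. The role of the discount is played by an estimate which shows that, under optimal play, the leading player banks in each turn with probability at least an inverse power of $N$.

Section \ref{s:game} gives the rules and Section \ref{s:model} the Dynamic Programming Equation (DPE). Section \ref{s:main} contains the main result and its proof. Section \ref{s:other} treats stop or roll games, including Pig, and Section \ref{s:final} concludes.

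\section{The competitive Ten Thousand game}\label{s:game}

\subsection{Description of one turn}
We use only the following features of the rules. Scores are counted in chips.

\begin{definition}\label{d:turn}
A \emph{turn} is given by a finite set $\N$ of modes and an initial mode $n_0$. A roll in mode $n$ fails with probability $q_n\in(0,1)$, and then the turn ends with nothing banked. Otherwise it gives one of finitely many outcomes $i$, with probability $p_{n,i}>0$. The outcome has a score $s(i)\in\{1,\dots,S\}$ and a nonempty set $\C(n,i)$ of continuations $(s,n')$, with $s\in\{1,\dots,s(i)\}$ and $n'\in\N$. A player who had accumulated $\tau$ chips in the turn before the roll either stops and banks $\tau+s(i)$, or chooses a continuation and rolls in mode $n'$ with $\tau+s$ chips. Every mode can be reached from $n_0$.
\end{definition}

In Ten Thousand a chip is worth 50 points, the mode is the number of dice to roll, and $n_0=5$. Let $d(i)$ be the number of scoring dice in $i$. If $d(i)=n$, the only continuation is $(s(i),5)$. Otherwise the continuations are $(s(j),n-d(j))$, where $j$ consists of any nonempty subset of the scoring combinations of $i$; see \cite[Section 2]{CM16}. We write
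\[
q=\min_n q_n,\qquad \lambda=1-q,\qquad p=\min_n(1-q_n).
\]
For Ten Thousand, $S=24$, $q=600/6^5$ and $p=1/3$.

\subsection{Description of the game}
Two players alternate turns, and the first to bank a total of at least $N$ chips wins. Each maximizes the probability of winning. We assume, without loss, that a player who can win by stopping does so.

Throughout, the turn is fixed, and all constants, including those in $O(\cdot)$, depend only on it. An \emph{operation} is an exact arithmetic operation or a comparison.

\section{Mathematical model of the competitive game}\label{s:model}

\subsection{States and actions}
A decision is taken at a state $(a,b,\tau,n,i)$. Here $a,b\in\{1,\dots,N\}$ are the chips that the player on the move and the opponent still have to bank, $\tau<a$ is the turn score before the last roll, and $n$ and $i$ are the mode and the outcome of that roll. There are $\Theta(N^3)$ states. The actions are to stop and to choose an element of $\C(n,i)$.

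\subsection{Dynamic Programming Equation}
The unknown $W(a,b)$ stands for the winning probability of a player who needs $a$ chips and starts a turn, against an opponent who needs $b$. If the opponent starts, this probability is
\[
G(a,b)=1-W(b,a).
\]
We set $G(a,b)=1$ for $a\le0<b$, and $W(a,b)=G(a,b)=0$ for $b\le0$. For $b\ge1$ and $z\in[0,1]$, let $R_b(r,n;z)=1$ if $r\le0$, and for $r\geq1$ let
\begin{equation}\label{e:R}
R_b(r,n;z)=q_nz+\sum_i p_{n,i}\max\Big\{G(r-s(i),b),\max_{(s,n')\in\C(n,i)}R_b(r-s,n';z)\Big\}.
\end{equation}
This is the best expected payoff of rolling in mode $n$ with $r$ chips missing, when a failure pays $z$ and stopping pays according to $G$. The DPE is
\begin{equation}\label{e:dpe}
W(a,b)=R_b\big(a,n_0;G(a,b)\big).
\end{equation}
To the state $(a,b,\tau,n,i)$ it assigns the maximum in \eqref{e:R}, with $r=a-\tau$ and $z=G(a,b)$.

Let $\X$ be the set of random amounts banked in one turn under all solitaire strategies, a failure counting as zero. Then \eqref{e:dpe} can be written, for $a,b\ge1$, as
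\begin{equation}\label{e:turn}
W(a,b)=\max_{X\in\X}\EE G(a-X,b),\qquad G(a,b)=\min_{Y\in\X}\EE W(a,b-Y).
\end{equation}
The next lemma is standard.

\begin{lemma}\label{l:basic}
The DPE has a unique solution with values in $[0,1]$. It does not depend on $N$, it is the value of the game, and maximizing actions form an optimal strategy. The functions $W(a,b)$, $G(a,b)$ and $R_b(a,n;z)$ are nonincreasing in $a$ and nondecreasing in $b$, and the last is nondecreasing in $z$.
\end{lemma}
\begin{proof}
A turn of the game has at most $N$ rolls, so under any strategy it banks something with probability at least $p^N$. The right side of \eqref{e:dpe} is therefore a contraction of $[0,1]^{N\times N}$, with factor $1-p^N/(2N)$, in the norm $\max|W(a,b)|/(a+b)$. Its fixed point restricts to the fixed point for any smaller target. By induction on $r$ in \eqref{e:R}, the contraction preserves the stated monotonicity, so the fixed point has it.

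The game ends almost surely under all strategies. If a player always takes a maximizing action, the winning probability that the DPE assigns to this player is a bounded submartingale along the play, and it ends at the indicator of a win. This holds for both players, which proves the remaining claims.
\end{proof}

The rules in \cite{CM16} also allow a player to give up scoring dice and then stop. By monotonicity, this option does not change \eqref{e:R}.

Define the \emph{advantage of the move}
\[
\delta(a,b)=W(a,b)-G(a,b)=W(a,b)+W(b,a)-1=\delta(b,a).
\]
In \eqref{e:turn} we have $\PP(Y=0)\ge q$, and the strategy that stops after $j$ rolls banks at least $j$ chips with probability at least $p^j$. Hence
\begin{gather}
qW(a,b)\le G(a,b)\le W(a,b),\qquad W(a,b)\ge p\,G(a-1,b),\label{e:comp}\\
\delta(a,b)\ge p^j\big(G(a-j,b)-G(a,b)\big)\qquad(j\ge1).\label{e:gain}
\end{gather}
In particular $W$ and $G$ are positive for $a,b\geq1$. If $(s,n')\in\C(n,i)$, then \eqref{e:R} and monotonicity give $R_b(r,n;z)\ge p_{n,i}R_b(r,n';z)$. Since all modes can be reached, there is a constant $c>0$ such that
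\begin{equation}\label{e:modes}
R_b(r,n_0;z)\ge c\,R_b(r,n;z)\qquad\text{for all }b,r,n,z.
\end{equation}

\section{Main result}\label{s:main}

\begin{thm}\label{t:main}
Fix a turn as in Definition \ref{d:turn}, for instance that of Ten Thousand, and consider the two-player game with target $N\ge2$.\\
{\rm(a)} Both players have pure stationary optimal strategies.\\
{\rm(b)} For each $(r,b,n,i)$ there is a threshold $\tau^*\in\{0,1,\dots,\infty\}$ such that stopping is optimal at $(r+\tau,b,\tau,n,i)$ if and only if $\tau\ge\tau^*$.\\
{\rm(c)} There is an integer $C$, depending only on the turn, such that
\[
\delta(a,b)\ge N^{-C}\,W(a,b)\qquad\text{for }1\le b\le a\le N.
\]
{\rm(d)} Algorithm \ref{a:main}, applied to the pairs $a\ge b$ in increasing order of $a+b$, gives the exact value and an optimal action at every state. It takes $O(N^3\log N)$ operations in total.
\end{thm}

Claims (a) and (b) follow quickly from Lemma \ref{l:basic}; the work is in (c) and (d). If the leader, who needs $b$ chips, optimally banks $Y$, then $\delta(a,b)\le\PP(Y>0)W(a,b)$ by \eqref{e:turn}. So (c) implies $\PP(Y>0)\ge N^{-C}$. We first describe the algorithm, then prove five lemmas, and deduce the theorem at the end of the section.

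\subsection{The algorithm}\label{s:alg}
Fix $a\ge b$, and suppose that $W$ is known at the pairs with smaller sum. The functions $f_1(t)=R_b(a,n_0;t)$ and $f_2(t)=R_a(b,n_0;t)$ involve only known values. The point $z^*=(G(a,b),G(b,a))$ solves
\begin{equation}\label{e:sys}
f_1(z_1)+z_2=1,\qquad f_2(z_2)+z_1=1.
\end{equation}
With $\delta=\delta(a,b)$ we have
\begin{equation}\label{e:delta}
f_1(z_1^*)-z_1^*=f_2(z_2^*)-z_2^*=\delta,\qquad 1-z_2^*=W(a,b).
\end{equation}
We use the following notation, where $\|\cdot\|$ is the maximum norm.

\begin{itemize}
\item Recursion \eqref{e:R} is a circuit that computes $f_\sigma(z_\sigma)$, for $\sigma=1,2$. Its \emph{level} $r$ consists of the averaging nodes, which compute the sums in \eqref{e:R}, and of \emph{gates}, the binary maxima into which we split the maxima in \eqref{e:R}. Each level has the same number $g$ of gates, so the two circuits together have at most $m=2gN$. The level of a gate $e$ is $l(e)$. Its \emph{gap} $d_e$ is its first input minus its second. The \emph{exact evaluation} is the one at $z^*$, and its gaps are $d_e^*$.

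\item A \emph{selection} $\pi$ chooses one input of each gate. For a set $F$ of gates, $v^F(z)$ is the value of the node $v$ when the gates in $F$ take maxima and the others follow the current $\pi$. The meaning of $d_e^F(z)$ and $f_\sigma^F$ is similar. The \emph{residual} is
\[
\res^F(z)=|f_1^F(z_1)+z_2-1|+|f_2^F(z_2)+z_1-1|.
\]

\item By induction on the level, $f^F_\sigma\colon[0,1]\to[0,1]$ is convex and piecewise affine, with slopes in $[0,1)$. So $t\mapsto t-1+f_2^F(1-f_1^F(t))$ is strictly increasing and has a zero in $[0,1]$, and $\res^F$ has a unique zero $z^F$. \emph{Bisection} on this function gives $t$ within a prescribed distance of $z_1^F$. Then $z=(t,1-f_1^F(t))$ is within the same distance of $z^F$. The point $z^\emptyset$ solves a linear system.

\item Put $\rho=\lambda^{1/S}$, $B=\lceil g/(1-\rho)\rceil$ and $K=\max\{N^C,100Bm\}$, with $C$ from claim (c). Let $L=O(\log N)$ be the least integer with $\rho^L\le K^{-11}$.

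\item The algorithm keeps a set $U$ of unsettled gates. The set $T_j$ consists of the gates of $U$ in the $j$ highest levels of either circuit. Given a gate $e_0$, the set $E_j$ consists of the gates $e\in U$ in the circuit of $e_0$ with $l(e_0)-j<l(e)\le l(e_0)$.
\end{itemize}

\begin{alg}\label{a:main}\mbox{}
\begin{enumerate}
\item Put $\eta=p\,G(a-1,b)/K^2$. By bisection on $[0,G(a-1,b)]$, with all gates taking maxima, find $z$ with $\|z-z^*\|\le\eta$.
\item Evaluate both circuits at $z$. Let $\pi$ choose a largest input of each gate, and let $U$ be the set of gates whose gap has absolute value at most $2\eta$.
\item Compute $z^\emptyset$. If $d_e^\emptyset(z^\emptyset)=0$ for all $e\in U$, go to step 8.
\item Find $e_0\in U$ such that $\Delta:=|d_{e_0}^\emptyset(z^\emptyset)|\ge m^{-1/2}\max_{e\in U}|d_e^\emptyset(z^\emptyset)|$.
\item If $\res^{T_{2L}}(z^\emptyset)\le\Delta/K^3$, put $(F,H)=(E_{2L},E_L)$ and $z=z^\emptyset$.
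\item Otherwise put $(F,H)=(T_{2L},T_L)$. By bisection on the points of $[0,1]$ within $2K^2\Delta$ of $z_1^\emptyset$, find $z$ with $\|z-z^F\|\le\Delta/K^7$.
\item Take $e\in H$ with largest $|d_e^F(z)|$. Let $\pi$ choose the larger input of $e$ in this evaluation, remove $e$ from $U$, and go to step 3.
\item Evaluate both circuits at $z^\emptyset$, with all gates taking maxima. Output the values and the maximizing actions.
\end{enumerate}
\end{alg}

\subsection{The advantage of the move}
Let $\mu=\sup_{X\in\X}\EE X>0$ be the value of the solitaire game; for Ten Thousand it is the number $5.872\ldots$ computed in \cite{CM16}. Let $k$ be the least integer with $\lambda^k\le N^{-3}$, and put $J=kS=O(\log N)$. A turn has $j$ or more scoring rolls with probability at most $\lambda^j$, and each scores at most $S$. So $\mu$ is finite and, uniformly in $X\in\X$,
\begin{equation}\label{e:tail}
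\PP(X>J)\le N^{-3},\qquad \EE\big(X\ind{X>J}\big)=O(N^{-2}).
\end{equation}
The next lemma excludes long flat stretches of $G$. It compares $G$ with affine functions, in the spirit of the steepness arguments for fronts that go back to \cite{KPP}.

\begin{lemma}\label{l:steep}
There is a constant $N_0$ such that, if $N\ge N_0$, $1\le a_0,b_0\le N$ and $G(a_0,b_0)\le3/4$, then
\[
G(a_0+2J+3,b_0)\le\Big(1-\frac1{13N}\Big)G(a_0,b_0).
\]
\end{lemma}
\begin{proof}
Take $N$ large, so that in particular $2J+3\le N$. Put $w=G(a_0,b_0)$, $M=13N$, and
\[
\hat G=M(G/w-1),\qquad \hat W=M(W/w-1).
\]
These functions satisfy \eqref{e:turn} and are at least $-M$. Also $\hat G(a_0,b_0)=0$, and $\hat G(a,b)\ge M/3$ for $a\le0<b$. Define
\[
h(a,b)=(a_0-a)-(b_0-b),\qquad h_\pm(a,b)=h(a,b)\pm(a_0-a)/N,
\]
and fix $X^*\in\X$ with $\EE X^*\ge\mu-N^{-2}$.

\emph{Step 1: a path along which $\hat G\le h_+$.} Let $D=\hat G-h_+$. Suppose that $1\le a\le a_0$, $J<b\le b_0$ and $D(a,b)\le0$. Take $Y$, independent of $X^*$, attaining the minimum in \eqref{e:turn}, and put $P=(a-X^*,b-Y)$. Then $\hat G(a,b)\ge\EE\hat G(P)$ and $\EE Y\le\mu$, so
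\[
\EE\big(D(P)-D(a,b)\big)\le-\mu/N+O(N^{-2}).
\]
We always have $D(P)-D(a,b)\ge-M-2(N+X^*)$. By \eqref{e:tail}, the event $\max\{X^*,Y\}>J$ contributes at least $-O(N^{-2})$ to the expectation. For large $N$ there are therefore integers $x,y\in[0,J]$ with $D(a-x,b-y)<D(a,b)$. They are not both zero, and $b-y\ge1$. Also $a-x\ge1$, since otherwise $D(a-x,b-y)\ge M/3-2(N+J)>0$.

Repeating this from $(a_0,b_0)$ gives a finite path $(a_t,b_t)$ with positive nonincreasing coordinates. Its steps are at most $J$ in each coordinate, it ends with $b_t\le J$, and $\hat G\le h_+\le h+1$ along it. For $1\le b\le b_0$, let $t$ be the last index with $b_t\ge b$, and put $\alpha(b)=a_t$. Then $\alpha$ is nondecreasing, and $b_t-b\le J-1$. Since $\hat G(\alpha(b),b)\le\hat G(a_t,b_t)$, we get
\begin{equation}\label{e:barrier}
\hat G(\alpha(b),b)\le h(\alpha(b),b)+J\le M,\qquad\text{and so}\qquad G(\alpha(b),b)\le2w.
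\end{equation}

\emph{Step 2: a maximum principle on one side of the path.} Let $\nu$ be the maximum of $\hat G-h_-$ on
\[
\Omega=\{(a,b)\colon 1\le b\le b_0,\ \alpha(b)\le a\le2N\},
\]
attained at $(a,b)$. Note that $h_-\ge-3N$ on $\Omega$. We claim that $\nu\le2J+1$. Suppose not. If $a\le\alpha(b)+J$, monotonicity and \eqref{e:barrier} give $\hat G(a,b)\le h(a,b)+2J\le h_-(a,b)+2J+1$. So $a>\alpha(b)+J$.

Let $1\le b'\le b$ and $\alpha'=\alpha(b')$, so that $\alpha'<a-J$. Consider a strategy whose score $X$ attains $W(a,b')$ in \eqref{e:turn}. If it makes at most $k$ rolls, then $X\le J$ and $(a-X,b')\in\Omega$. In that case
\[
\hat G(a-X,b')\le\nu+h_-(a,b')+(1-1/N)X.
\]
With probability at most $N^{-3}$ it makes a roll number $k+1$, in some mode $n$ and with $r\ge a-J>\alpha'$ chips missing. Given the play before that roll, the expectation of $G(a-X,b')$ is at most
\[
R_{b'}\big(r,n;G(a,b')\big)\le R_{b'}\big(\alpha',n;G(\alpha',b')\big)\le\frac{W(\alpha',b')}{c}\le\frac{2w}{cq},
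\]
by monotonicity, \eqref{e:modes}, \eqref{e:comp} and \eqref{e:barrier}. The corresponding expectation of $\hat G$ is at most $2M/(cq)$. Adding the two cases and using $\nu+h_-(a,b')\ge-3N$, we get
\[
\hat W(a,b')\le\nu+h_-(a,b')+(1-1/N)\mu+O(N^{-2}).
\]
It follows that, for every integer $y\ge0$,
\[
\hat W(a,b-y)\le\nu+h_-(a,b)-y+y\ind{y>J}+(1-1/N)\mu+O(N^{-2}).
\]
Indeed, for $y<b$ this follows from the previous bound. For $y\ge b$ the left side is $-M$ and the right side is at least $-3N-J$. Taking $Y=X^*$ in \eqref{e:turn} and using \eqref{e:tail}, we obtain
\[
\nu+h_-(a,b)=\hat G(a,b)\le\nu+h_-(a,b)-\mu/N+O(N^{-2}).
\]
This is false for large $N$, which proves the claim.

Finally $(a_0+2J+3,b_0)\in\Omega$, so at this point
\[
\hat G\le 2J+1-(1-1/N)(2J+3)\le-1.
\]
This is the inequality of the lemma.
\end{proof}

Claim (c) follows. Let $N\ge N_0$, $b\le a\le N$ and $j=2J+3$. We have $G(a,b)\le W(a,b)\le W(b,a)=1-G(a,b)$, so $G(a,b)\le1/2$. Either $G(a-j,b)>3/4$, or $a-j\ge1$ and Lemma \ref{l:steep} applies at $(a-j,b)$. In both cases $G(a-j,b)-G(a,b)\ge G(a,b)/(13N)$. By \eqref{e:gain} and \eqref{e:comp},
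\begin{equation}\label{e:adv}
\delta(a,b)\ge\frac{q\,p^{2J+3}}{13N}\,W(a,b)\ge N^{-C}W(a,b)
\end{equation}
for a suitable $C$. For $2\le N<N_0$, use the bound for $N_0$ and enlarge $C$.

\subsection{Analysis of the algorithm}
We return to the notation of Subsection \ref{s:alg}. We first show that a gate has little influence on levels far above it.

\begin{lemma}\label{l:local}
Let $v$ be a node of level $r$ in circuit $\sigma$, or an input of a gate of that level. For all sets of gates $F,F'$ and all $z,z'\in[0,1]^2$,
\[
|v^F(z)-v^{F'}(z')|\le|z_\sigma-z'_\sigma|+\sum_e\rho^{\,r-l(e)}\,|d_e^{F'}(z')|,
\]
where $e$ runs over the gates of circuit $\sigma$ that have $l(e)\le r$ and belong to exactly one of $F$ and $F'$.
\end{lemma}
\begin{proof}
Denote the left side by $\epsilon(v)$; it is zero at constants. At a gate $e$ it is at most the larger $\epsilon$ of the two inputs, plus $|d_e^{F'}(z')|$ if $e$ belongs to exactly one of $F,F'$. At an averaging node it is at most $q_n|z_\sigma-z_\sigma'|+\sum_ip_{n,i}\epsilon(v_i)$, where $v_i$ are the inputs.

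Start a walk at $v$, to be stopped at constants. From a gate it goes to an input with largest $\epsilon$. From an averaging node it goes to $v_i$ with probability $p_{n,i}$, and it is killed with probability $q_n$. Iterating the two inequalities gives the lemma with the probability of visiting $e$ in place of $\rho^{r-l(e)}$. The level drops only on entering an averaging node, and by at most $S$. To visit $e$, the walk must therefore survive at least $(r-l(e))/S$ averaging nodes. This has probability at most $\rho^{r-l(e)}$.
\end{proof}

The weights $\rho^{r-l(e)}$ sum to at most $B$, and those with $l(e)\le r-L$ sum to at most $B\rho^L$. Put $\Gamma=\max_{e\in U}|d_e^*|$; maxima over empty sets are zero. We will show that the algorithm maintains the following property.
\begin{itemize}
\item[(I)] At each gate outside $U$, the selection $\pi$ chooses a largest input of the exact evaluation. Moreover $\Gamma\le\delta/(2B)$.
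\end{itemize}
Under (I), the evaluation $v^U(z^*)$ is the exact one. In particular $\res^U(z^*)=0$.

\begin{lemma}\label{l:stable}
Under {\rm(I)}, for every $F\subseteq U$ and $z\in[0,1]^2$,
\[
\|z-z^*\|\le2K\big(\res^F(z)+\res^F(z^*)\big).
\]
\end{lemma}
\begin{proof}
Put $u=z-z^*$ and write $f^F_\sigma(z_\sigma)-f^F_\sigma(z_\sigma^*)=\theta_\sigma u_\sigma$ with $\theta_\sigma\in[0,1)$, taking $\theta_\sigma=0$ if $u_\sigma=0$. Lemma \ref{l:local} and \eqref{e:delta} give $f_2^F(z_2^*)\ge f_2(z_2^*)-B\Gamma\ge z_2^*+\delta/2$. By convexity, \eqref{e:delta} and \eqref{e:adv},
\[
\theta_2\le\frac{f_2^F(1)-f_2^F(z_2^*)}{1-z_2^*}\le1-\frac{\delta}{2W(a,b)}\le1-\frac1{2K}.
\]
Now $(1-\theta_1\theta_2)u_1=(u_1+\theta_2u_2)-\theta_2(u_2+\theta_1u_1)$, and symmetrically for $u_2$. The lemma follows, since $|u_1+\theta_2u_2|+|u_2+\theta_1u_1|\le\res^F(z)+\res^F(z^*)$.
\end{proof}

\begin{lemma}\label{l:correct}
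Algorithm \ref{a:main} is well defined, and {\rm(I)} holds whenever it enters step 3. It reaches step 8 after at most $m$ executions of step 7, and then $z^\emptyset=z^*$.
\end{lemma}
\begin{proof}
The interval in step 1 contains $z_1^*$ by monotonicity. By \eqref{e:comp} and \eqref{e:adv}, $\eta\le W(a,b)/K^2\le\delta/K$. By Lemma \ref{l:local}, the gaps computed in step 2 are within $2\eta$ of the exact ones. So those outside $U$ have the right sign, and $\Gamma\le4\eta\le\delta/(2B)$. This proves (I) at the start.

Assume (I) at step 3. Put $x=\|z^\emptyset-z^*\|$ and $\Delta'=\max_{e\in U}|d_e^\emptyset(z^\emptyset)|$. Lemma \ref{l:local} with $(F',z')=(\emptyset,z^\emptyset)$ gives $\res^U(z^\emptyset)\le2B\Delta'$ and $\Gamma\le\Delta'+2(x+B\Delta')$. Lemma \ref{l:stable} with $F=U$ then gives
\[
x\le4KB\Delta',\qquad\Gamma\le11KB\Delta'.
\]
If $\Delta'=0$, then $z^\emptyset=z^*$, as required for step 8. Otherwise $0<\Delta'\le\sqrt m\,\Delta$, so both $x$ and $\Gamma$ are at most $K^2\Delta$. Hence
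\[
B\rho^L\Gamma\le\omega:=\Delta/K^8.
\]
Let $\Gamma_T$ and $\Gamma_E$ be the maxima of $|d_e^*|$ over $T_L$ and $E_L$. Apply Lemma \ref{l:local} with $(F',z')=(U,z^*)$. The gates that lie $L$ or more levels below level $r$ contribute at most $\omega$, so
\begin{gather}
\res^{T_{2L}}(z^*)\le2\omega,\qquad\res^\emptyset(z^*)\le2(B\Gamma_T+\omega),\label{e:res}\\
\Delta\le\Gamma_E+2(x+B\Gamma_E+\omega),\label{e:near}\\
|d_e^F(z)-d_e^*|\le2(\|z-z^*\|+\omega)\qquad(e\in H).\label{e:err}
\end{gather}
The last inequality holds for both choices of $(F,H)$. It suffices to show that $\max_{e\in H}|d_e^*|$ is more than twice the error bound in \eqref{e:err}. Then $H$ is nonempty, and the computed gap of the gate chosen in step 7 exceeds that bound in absolute value. So it has the right sign, and (I) is preserved.

\emph{Case of step 5.} Lemma \ref{l:stable} with $F=T_{2L}$ and \eqref{e:res} give $x\le2K(\Delta/K^3+2\omega)\le3\Delta/K^2$. So the bound in \eqref{e:err} is at most $7\Delta/K^2$. By \eqref{e:near}, $\Delta\le3B\Gamma_E+7\Delta/K^2$. Therefore $\Gamma_E\ge\Delta/K>14\Delta/K^2$.

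\emph{Case of step 6.} Lemma \ref{l:stable} with $F=\emptyset$ and \eqref{e:res} give $x\le4K(B\Gamma_T+\omega)$. Residuals are $4$-Lipschitz, so
\[
\Delta/K^3<\res^{T_{2L}}(z^\emptyset)\le2\omega+4x\le16KB\Gamma_T+18K\omega.
\]
It follows that $\Gamma_T\ge\Delta/K^5$. For $F=T_{2L}$, Lemma \ref{l:stable} and \eqref{e:res} give $\|z^F-z^*\|\le4\Delta/K^7$. As $x\le K^2\Delta$, the interval used in step 6 contains $z_1^F$, and the point found satisfies $\|z-z^*\|\le5\Delta/K^7$. The bound in \eqref{e:err} is then at most $11\Delta/K^7<\Gamma_T/2$.

Each execution of step 7 removes a gate from $U$, so there are at most $m$ of them.
\end{proof}

\begin{lemma}\label{l:cost}
Algorithm \ref{a:main} can be carried out with $O(N\log N)$ operations.
\end{lemma}
\begin{proof}
A full evaluation costs $O(N)$. Step 1 uses $O(\log N)$ of them, and steps 2 and 8 use one each.

In one circuit, let $y_r$ be the vector formed by the averaging nodes of levels $r-S+1,\dots,r$ (equal to $1$ at levels $\le0$), the parameter $z_\sigma$ and the constant $1$. Its dimension is the constant $S|\N|+2$. When all gates follow $\pi$, the vector $y_r$ and the gaps of level $r$ are linear in $y_{r-1}$.

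Build a balanced binary tree of intervals of levels. For an interval $I$ with incoming vector $y$, store the number of gates of $U$ in $I$ and two matrices $A_I$ and $Q_I$. They are such that, under $\pi$, the outgoing vector is $A_Iy$ and the sum of the squared gaps of these gates is $y^\top Q_Iy$. If $I$ has lower part $I'$ and upper part $I''$, then
\[
A_I=A_{I''}A_{I'},\qquad Q_I=Q_{I'}+A_{I'}^\top Q_{I''}A_{I'}.
\]
So the two trees are built with $O(N)$ operations, and updated with $O(\log N)$ when a gate is settled.

The roots give $z^\emptyset$ and the test of step 3 with $O(1)$ operations. For step 4, consider only intervals that contain gates of $U$. Start at the root with the larger mean squared gap, and always descend to the child with the larger mean, carrying the incoming vector along. At the leaf, take the gate of $U$ with the largest squared gap. This square is at least the mean over $U$, hence at least $1/m$ times the maximum. The descent costs $O(\log N)$.

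An evaluation with $F=T_{2L}$ or $F=E_{2L}$ is needed only inside the corresponding windows of at most $2L$ levels. The tree gives the vector entering a window, and the window is then evaluated directly. The cost is $O(\log N)$. So steps 3--5 and 7 cost $O(\log N)$ each time, and $O(N\log N)$ in total.

Step 6 uses $O(\log N)$ such evaluations. Each time it is executed, a gate in the $L$ highest levels of a circuit is settled. It is therefore executed at most $2gL$ times, at a total cost of $O(\log^3N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Claim (a) is part of Lemma \ref{l:basic}. For (b), stopping is optimal at $(r+\tau,b,\tau,n,i)$ exactly when
\[
G(r-s(i),b)\ge\max_{(s,n')\in\C(n,i)}R_b\big(r-s,n';G(r+\tau,b)\big).
\]
The left side does not depend on $\tau$, and the right side is nonincreasing in $\tau$. Claim (c) is \eqref{e:adv}. For (d), Lemma \ref{l:correct} shows that step 8 is the exact evaluation. It gives $W(a,b)$, $W(b,a)$, and the values and optimal actions at all states $(a,b,\tau,n,i)$ and $(b,a,\tau,n,i)$. There are at most $N^2$ pairs, and each costs $O(N\log N)$ by Lemma \ref{l:cost}.
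\end{proof}

\section{Other related games}\label{s:other}

\subsection{Stop or roll games}
We call a turn \emph{stop or roll} if each $\C(n,i)$ has a single element, of the form $(s(i),n'(n,i))$. An example is Ten Thousand when all scoring dice must be set aside, whose solitaire version appears in \cite[Section 5]{CM16}. These games can be solved without visiting all their states.

\begin{thm}\label{t:sr}
Fix a stop or roll turn, and consider the two-player game with target $N\ge2$. With $O(N^2\log N)$ operations one can compute exactly all $W(a,b)$ with $a,b\le N$, and numbers $\gamma_b(r,n)$ for $1\le b,r\le N$ and $n\in\N$, that give the following optimal strategy. In a turn begun at $(a,b)$, when $r\ge1$ chips are missing after counting the turn score and the next roll would be in mode $n$, roll if and only if
\[
G(a,b)\ge\gamma_b(r,n).
\]
\end{thm}
\begin{proof}
Put $V_b(r,n;z)=\max\{G(r,b),R_b(r,n;z)\}$. By \eqref{e:R} and monotonicity, $R_b(r,n;1)\ge G(r,b)$. So we can define
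\[
\gamma_b(r,n)=\min\{z\in[0,1]\colon R_b(r,n;z)\ge G(r,b)\},
\]
an indifference point in the manner of the Gittins index \cite{Gittins}. We have $V_b(r,n;z)=R_b(r,n;z)$ for $z\ge\gamma_b(r,n)$, and $V_b(r,n;z)=G(r,b)$ otherwise. The stated strategy is thus optimal by Lemma \ref{l:basic}. These functions do not depend on $a$, so we keep them from one pair to the next.

\emph{Storage.} Let $\xi_{b,r}(z)$ be the vector with entries $V_b(r',n;z)$ for $r-S<r'\le r$ and $n\in\N$, followed by $z$ and $1$. By \eqref{e:R}, $R_b(r+1,n;z)$ is a fixed linear form in $\xi_{b,r}(z)$. For each $b$ we keep a balanced search tree (see \cite{Tarjan}). At stage $r$ it has at most $|\N|r+2$ keys in $[0,1]$, including $0$ and $1$. It represents $\xi_{b,r}$ at each key, and $\xi_{b,r}$ is affine between consecutive keys. At stage $0$ the keys are $0$ and $1$.

We use the usual device of deferred updates. Each node holds a vector, and a matrix still to be applied to its descendants. Before a node is visited or rotated, its matrix is passed to its children, at constant cost. A search, an insertion, and the application of a matrix to all keys in an interval then cost $O(\log N)$ each.

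\emph{From stage $r-1$ to stage $r$.} Suppose that $G(r,b)$ is known. For each $n$, find $\gamma_b(r,n)$ by a search and a linear interpolation, using the monotonicity of $R_b(r,n;\cdot)$. If it is not yet a key, insert it with its interpolated vector. These points cut $[0,1]$ into at most $|\N|+1$ intervals, on each of which $\xi_{b,r}$ is a known matrix times $\xi_{b,r-1}$. Apply these matrices. The total cost is $O(\log N)$.

\emph{Solving one pair.} Take the pairs $a\ge b$ in increasing order of $a+b$. When $(a,b)$ is reached, tree $b$ is at stage $a-1$ and tree $a$ is at stage $b-1$. They represent the functions $f_1$ and $f_2$ in \eqref{e:sys}. We search for $z_1^*$ in the first and for $z_2^*$ in the second simultaneously. Let $t_1,t_2$ be the current keys. The function $\phi_\sigma(t)=f_\sigma(t)-t$ is strictly decreasing, and it equals $\delta$ at $z_\sigma^*$ by \eqref{e:delta}. The sum
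\[
f_1(t_1)+t_1+f_2(t_2)+t_2
\]
is strictly increasing in each variable, and it equals $2$ at $z^*$.

If the sum is at least $2$, then $t_\sigma\ge z_\sigma^*$ for some $\sigma$. So the smaller of the two numbers $\phi_\sigma(t_\sigma)$ is at most $\delta$, and its index satisfies $t_\sigma\ge z_\sigma^*$. If the sum is less than $2$, then in the same way the index of the larger one satisfies $t_\sigma<z_\sigma^*$. In both cases one of the searches descends.

When a search ends, say the first, we have an affine piece $\bar f_1$ of $f_1$ that is valid at $z_1^*$. The function $t\mapsto t-1+\bar f_1(1-f_2(t))$ is strictly increasing and vanishes at $z_2^*$. Its sign guides the rest of the second search. With both affine pieces known, \eqref{e:sys} becomes a nonsingular linear system. This gives $G(a,b)$ and $G(b,a)$ with $O(\log N)$ operations. We then advance both trees by one stage, or the single tree if $a=b$. There are at most $N^2$ pairs.
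\end{proof}

\subsection{The competitive Pig game}
A generalized Pig game in the sense of \cite{CM18}, with a fixed die that fails with probability in $(0,1)$, is a stop or roll game with one mode. Let $\mathbf s=\Theta(N^3)$ be its number of states. Theorem \ref{t:sr} gives the value of the game and a complete optimal strategy with $O(\mathbf s^{2/3}\log\mathbf s)$ operations, in place of the $O(\mathbf s\log\mathbf s)$ of \cite[Theorem 3.1]{CM18}. If the values inside the turns are also wanted, one evaluation of \eqref{e:R} per pair lists them. The total is then $O(\mathbf s)$, the order of the size of the output.

\section{Conclusions}\label{s:final}
For two players, the question of \cite{CM16} has a positive answer. Ten Thousand, with the full choice of dice to keep, can be solved exactly by a backward algorithm that spends on average $O(\log N)$ operations per state. For stop or roll games, the value and an optimal strategy need asymptotically fewer operations than there are states.

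As in \cite{CM18}, our bounds count operations on exact numbers, not on bits. The hidden constants are large: for Ten Thousand the matrices have order $122$. We report no numerical computations. We do not know whether $o(N^3)$ operations suffice for the values $W(a,b)$ when dice can be chosen, and our arguments do not cover three or more players.

\end{document}
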